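# Universal Prediction in Zero-Mean Noise of Bounded Variance: When the Binary Symmetric Channel Is the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual binary sequence is to be predicted, under a continuous convex loss, from a past observed in additive noise. The predictor knows only that the noise has conditional mean zero and conditional variance at most $\sigma^2$. The noise law may vary arbitrarily in time and have heavy tails. We compare this problem with prediction through the known binary symmetric channel (BSC) of the same variance.

For losses whose Bayes envelope $H$ has a continuous negative second derivative, we show that the two problems have exactly the same minimax value, at every horizon and against every benchmark depending on the clean sequence, if and only if $(-H'')^{-1/3}$ is concave. The square and logarithmic losses satisfy this condition. For every continuous convex loss, and for experts that may read the noisy past, two further equivalences hold. The minimax regrets against the worst class of $N$ experts have ratio tending to one as $N\to\infty$, uniformly in the horizon, the loss and $\sigma$. The best large deviations exponents that can be guaranteed for all finite classes are equal. For the logarithmic loss, the minimax regret in both models is asymptotic to $0.8047\ldots\,\sigma\sqrt{2n\ln N}$ as $N\to\infty$ and $n/\ln N\to\infty$.

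## 1 Introduction

Suppose that the bits $x_1,x_2,\ldots$ of an unknown deterministic sequence must be predicted one at a time. The predictor sees only noisy versions $y_1,\ldots,y_{t-1}$ of the past, but its loss is charged against the clean bit $x_t$. Its aim is to do nearly as well as the best of a set of experts fed with the same observations.

Weissman and Merhav [17] developed this problem for two noise models. In the first, the observations are the output of a BSC. In the second, $y_t=x_t+r_t$, where the real noise $r_t$ has mean zero and an unknown, arbitrarily varying law. They called a predictor *twofold universal* if it competes with the experts under a whole family of noise laws.

Their guarantees for the second model depend on the tails of the noise. Constant regret and the almost sure bound require bounded noise, and the large deviations bound requires Bernstein's moment condition. For the square loss and unbounded noise, their regret bound is of order $(\log n)^2$ plus a truncation term. The logarithmic loss is left open in both models.

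We ask what twofold universality costs. How much harder is it to face all zero-mean noises of variance at most $\sigma^2$ than to face one known channel? The family contains, after rescaling, the BSC whose crossover probability $p$ solves

$$\sigma^2=\frac{p(1-p)}{(1-2p)^2}.\tag{1}$$

It also contains noises with no third moment, and noises that hide a single bit strictly better than this BSC does (Example 2). In particular, the predictor cannot simulate the BSC by quantizing each observation.

Nevertheless, once $\sigma$ is given, twofold universality is free in three senses.

1. For the square loss, the logarithmic loss and many others, every predictor for the BSC can be converted into one that does at least as well, on every sequence, under every noise in the family. Among losses with $H''$ continuous and negative, we determine exactly those for which this is possible (Theorem 1).
2. For every continuous convex loss, the two minimax regrets against the worst class of $N$ experts agree to first order as $N\to\infty$ (Theorem 2).
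3. For every such loss, the best large deviations exponents valid for all finite classes agree exactly (Theorem 3). Thus two moments suffice for the optimal exponential decay.

All three rest on one construction. A predictor for the BSC prescribes one response to the observation $0$ and another to the observation $1$. We join the two by a parabola that never leaves the set of feasible responses, and evaluate it at the real observation. The expected outcome then involves only two moments of the noise. When the loss admits no such parabola, we apply the construction to the weights of the experts, where it is always available.

Sharp constants for noiseless prediction are known from [2], [7], [16]. Twofold universality over BSCs for error counting was studied in [18]. Orders of growth of the regret were obtained for bit-flipped losses in [12], for linear and kernel predictors with arbitrarily varying noise in [3], and for heavy-tailed losses in [14]. Catoni [1] showed that a variance bound suffices for exponential confidence in estimating a mean. Worst-case noise for communication with binary inputs, with the noise independent of the input, was found in [13].

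The closest antecedent is the theorem of Nishiyama and Sason [11] that two-point laws minimize relative entropy among pairs with given means and variances. Together with the theory of less noisy channels (see [10]), it gives another route to the square and logarithmic cases of Theorem 1. The condition on $H''$ is known in matrix analysis, where it characterizes matrix concavity of order two [6], [8].

Our treatment of the BSC itself adapts existing tools. The one-round minimax step follows [9] and [4], the concave envelope in Theorem 2 has a noiseless Bayesian precursor in [5], and the converses use random coding and a change of measure. To our knowledge, the transfer to arbitrary noise and the three equivalence theorems are new.

Section 2 states the results. Section 3 constructs the predictors for real-valued noise. Section 4 proves matching converses for the BSC. Section 5 treats particular losses. The proofs of the lemmas are in the appendices.

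## 2 Main Results

Throughout, the losses $L_0,L_1:[0,1]\to[0,\infty]$ for the outcomes $0$ and $1$ are convex, continuous, and finite on $(0,1)$. Put $L_\mu=(1-\mu)L_0+\mu L_1$, with $0\cdot\infty=0$. The *Bayes envelope*

$$H(\mu)=\min_{a\in[0,1]}L_\mu(a)$$

is concave and continuous on $[0,1]$. A minimizer is called a Bayes action for $\mu$.

We identify a real pair $(s(0),s(1))$ with the affine function $s(\mu)$, and let $\mathcal S$ be the set of affine $s$ with $s\ge H$ on $[0,1]$. By convex separation, $s\in\mathcal S$ if and only if some action $a$ satisfies $L_0(a)\le s(0)$ and $L_1(a)\le s(1)$. The least such $a$ is a Borel function of $s$.

A predictor or expert $F$ is a sequence of Borel maps $F_t:\mathbb R^{t-1}\to[0,1]$. Its cumulative loss is $L_F^n=\sum_{t\le n}L_{x_t}(F_t(y^{t-1}))$. Regret against an expert with infinite loss, or infinite expected loss when expectations are compared, is counted as $-\infty$.

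Fix $\sigma>0$ and let $p\in(0,1/2)$ solve (1). Let $\mathcal N_\sigma$ consist of all noise processes with

$$E[r_t\mid r^{t-1}]=0,\qquad E[r_t^2\mid r^{t-1}]\le\sigma^2 .$$

Neither independence nor a density is required. Worst cases are taken jointly over the sequence and the noise law, so the law may be chosen to suit the sequence.

Rescale the observation as $u_t=p+(1-2p)y_t$, and put $w(\mu)=p+(1-2p)\mu$. The two conditions become

$$E[u_t\mid u^{t-1}]=w(x_t),\qquad E[u_t(1-u_t)\mid u^{t-1}]\ge0.$$

The BSC, with transition probabilities $W(b|x)$, is the case $u_t\in\{0,1\}$.

If a polynomial $A$ of degree at most two is nonnegative on $\mathbb R$, then $A(u)=(1-u)A(0)+uA(1)-ku(1-u)$ for some $k\ge0$. Hence, under every noise in $\mathcal N_\sigma$,

$$E[A(u_t)\mid u^{t-1}]\le\sum_{b\in\{0,1\}}W(b|x_t)A(b).\tag{2}$$

Here $A$ may depend on $u^{t-1}$.

A superscript $\sigma$ will indicate a worst case over $\mathcal N_\sigma$, and a superscript $p$ will indicate the BSC alone. Since the BSC is a member of the family, the first problem is always at least as hard as the second.

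### A. Exact Equivalence

For a benchmark $\phi:\{0,1\}^n\to\mathbb R$, let

$$V_n(\phi)=\inf_P\ \sup_{x^n,\ \text{noise}}\ \big[EL_P^n-\phi(x^n)\big].$$

For instance, $\phi$ may be the least loss in a class, finite or infinite, of experts whose advice does not depend on the noise.

**Theorem 1.** *Suppose that $H''$ exists and is continuous and negative on $(0,1)$. For each $\sigma>0$, the following are equivalent.*

*(a) The function $g=(-H'')^{-1/3}$ is concave on $(0,1)$.*

*(b) For every predictor $P$ for the BSC there is a predictor $\tilde P$ such that $EL_{\tilde P}^n\le E^pL_P^n$ for all $n$, all $x^n$ and every noise in $\mathcal N_\sigma$.*

*(c) $V_n^\sigma(\phi)=V_n^p(\phi)$ for all $n$ and $\phi$.*

**Example 1.** For the square loss $g$ is constant, and for the logarithmic loss $g=(\mu(1-\mu))^{1/3}$. Both satisfy (a). Next let

$$H(\mu)=\big((1-\mu)^\lambda+\mu^\lambda\big)^{1/\lambda},\qquad\lambda<1,\ \lambda\ne0 .$$

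With $t=\mu/(1-\mu)$, differentiation shows that $g(\mu)$ is a positive multiple of $(1-\mu)f(t)$, where $f(t)=t^{(2-\lambda)/3}(1+t^\lambda)^{(2-1/\lambda)/3}$. So $g$ is concave exactly when $f$ is. With $z=t^\lambda/(1+t^\lambda)$,

$$\frac{t^2f''(t)}{f(t)}=-\frac{1+\lambda}{9}\,\big[\,2-\lambda+(1-2\lambda)z(1-z)\,\big].$$

The bracket is positive, so (a) holds if and only if $\lambda\ge-1$.

The loss $|x-a|^r$, $r>1$, has $\lambda=-1/(r-1)$, and satisfies (a) exactly when $r\ge2$. For $\theta>0$, the loss

$$L_0(a)=(1-a)^{-\theta},\qquad L_1(a)=a^{-\theta}\tag{3}$$

has $\lambda=1/(1+\theta)$ and always satisfies (a). This last case is the key to Theorems 2 and 3.

**Example 2.** Let $\rho=4p(1-p)$. For $x_1=0$, let $r_1$ equal $1/2$ with probability $\rho$ and $-\rho/(2-2\rho)$ otherwise. For $x_1=1$, use the reflected law. Both laws have mean zero and variance $\sigma^2$, and both produce $y_1=1/2$ with probability $\rho$. Any guess of a fair bit $x_1$ therefore errs with probability at least $2p(1-p)>p$. Taking $x_2=x_1$ shows that (b) fails for the absolute loss.

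### B. Minimax Expected Regret

We now allow any loss satisfying the standing assumptions, and experts that read the observations. Define

$$V(N,n)=\sup_{|\mathcal F|\le N}\ \inf_P\ \sup_{x^n,\ \text{noise}}\Big[EL_P^n-\min_{F\in\mathcal F}EL_F^n\Big].$$

For random variables $(U,X,B)$, with $U$ finite and $X,B$ binary, write $\mu_U=E[X|U]$ and

$$G=H(EX)-EH(\mu_U),\qquad I=I(U;B),\qquad D=E\ln\frac{P(B|U,X)}{W(B|X)}.$$

One should think of $U$ as the advice of the best expert. Then $G$ is that expert's advantage, $I$ is the information leaked about the advice, and $D$ measures how atypical the noise is.

Let $\mathcal T$ be the convex hull of all triples $(G,I,D)$. It is compact, because a triple depends continuously on the averages of finitely many continuous functions of the conditional law $P_{XB|U}$. Put

$$\Gamma(R)=\max\{G:\ (G,I,0)\in\mathcal T,\ I\le R\}.$$

**Theorem 2.** *(i) For all $n\ge1$ and $N\ge2$,*

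$$V^p(N,n)\le V^\sigma(N,n)\le n\,\Gamma\Big(\frac{\ln N}{n}\Big).\tag{4}$$

*For all $n\ge1$ and $N\ge16$,*

$$V^p(N,n)\ge\Big(1-\frac{10\ln\ln N}{\sqrt{\ln N}}\Big)\,n\,\Gamma\Big(\frac{\ln N}{n}\Big).\tag{5}$$

*(ii) If $H$ is twice continuously differentiable on $(0,1)$, then for each fixed $N\ge2$,*

$$\lim_{n\to\infty}V^\sigma(N,n)=\lim_{n\to\infty}V^p(N,n)=\alpha^*\ln N,$$

*where $\alpha^*=\sup_{0<\mu<1}\,(-H''(\mu))\big(\sigma^2+\mu(1-\mu)\big)\in[0,\infty]$.*

### C. Large Deviations

As in [17, Theorem 24], we seek an exponent that does not depend on the class. Let

$$\mathcal E(\varepsilon)=\inf_{\mathcal F\text{ finite}}\ \sup_P\ \liminf_{n\to\infty}\ -\frac1n\ln\sup_{x^n,\ \text{noise}}\Pr\Big\{L_P^n>\min_{F\in\mathcal F}L_F^n+n\varepsilon\Big\}.$$

Put $G_{\max}=\max_\mu[H(\mu)-(1-\mu)H(0)-\mu H(1)]$. The pair $(H(0)+G_{\max},H(1)+G_{\max})$ lies in $\mathcal S$, so some constant predictor never has regret above $nG_{\max}$. Both exponents are therefore infinite for $\varepsilon\ge G_{\max}$.

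**Theorem 3.** *For $0<\varepsilon<G_{\max}$,*

$$\mathcal E^\sigma(\varepsilon)=\mathcal E^p(\varepsilon)=E^*(\varepsilon):=\min\{D:\ (G,0,D)\in\mathcal T,\ G\ge\varepsilon\}.$$

The function $E^*$ is convex and vanishes at $0$. It is finite on $[0,G_{\max}]$, as one sees by taking $U=X$ and $B$ independent of $X$. It is positive for $\varepsilon>0$, since $I=D=0$ forces $\mu_U$ to be constant.

## 3 Real-Valued Noise: Construction of the Predictors

### A. Interpolation by Parabolas

A *parabola in $\mathcal S$* is a map $u\mapsto\gamma_u$, polynomial of degree at most two, with $\gamma_u\in\mathcal S$ for every real $u$. Its two coordinates are then nonnegative polynomials, so (2) applies to them. The following lemma is proved in Appendix A.

**Lemma 4.** *Let $H$ and $g$ be as in Theorem 1.*

*(i) If $g$ is concave, then for all $s_0,s_1\in\mathcal S$ there is a parabola in $\mathcal S$ with $\gamma_0=s_0$ and $\gamma_1=s_1$. It can be chosen as a Borel function of $(s_0,s_1)$.*

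*(ii) Suppose that each point of $(0,1)$ has a neighborhood in which every pair $\mu_0<\mu_1$ admits a parabola in $\mathcal S$ with $\gamma_b(\mu_b)=H(\mu_b)$ for $b=0,1$. Then $g$ is concave.*

*Proof of Theorem 1.* **(a) implies (b).** Fix $t$. If $L_j(P_t(b^{t-1}))=\infty$ for some $j$ and $b^{t-1}$, then $E^pL_j(P_t)=\infty$ on every sequence. In that case let $\tilde P_t$ be a constant minimizing $L_{1-j}$.

Otherwise the loss pairs of $P_t$ define a map $s:\{0,1\}^{t-1}\to\mathcal S$. We extend it to $\mathbb R^{t-1}$ one coordinate at a time. At step $k$, for each real $u^{k-1}$ and binary $b_{k+1}^{t-1}$, let $u\mapsto s(u^{k-1},u,b_{k+1}^{t-1})$ be the parabola of Lemma 4 through the values already defined at $u=0$ and $u=1$.

Let $\tilde P_t$ play an action whose two losses are at most those of $s(u^{t-1})$. Applying (2) successively to $u_{t-1},\ldots,u_1$ gives $EL_j(\tilde P_t)\le E^pL_j(P_t)$ for $j=0,1$. Summing over $t$ gives (b).

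**(b) implies (c).** We get $V_n^\sigma(\phi)\le V_n^p(\phi)$ from (b), and the reverse inequality always holds.

**(c) implies (a).** Let $X_1$ be a fair bit, let $\Pr\{X_2=1|X_1=x\}=m_x\in(0,1)$, and let $B$ be the BSC output of $X_1$. The posteriors $\mu_b=\Pr\{X_2=1|B=b\}$ are

$$\mu_0=(1-p)m_0+pm_1,\qquad\mu_1=pm_0+(1-p)m_1.$$

These pairs cover a neighborhood of the diagonal of $(0,1)^2$. It suffices to find the parabola of Lemma 4(ii) for each of them.

Let $\phi(x_1,x_2)$ be the expected loss of the Bayes predictor over the BSC, so that $V_2^p(\phi)\le0$. By (c), for each $k$ there is a predictor $P$ whose expected loss is at most $\phi+1/k$ under every noise in $\mathcal N_\sigma$. Put $f_j(u)=L_j(P_2(u))$.

Consider the supremum of $Ef_j(u)$ over finitely supported laws with prescribed $(Eu,Eu^2)$. It is a nonnegative concave function of these two moments, and it is finite at the interior point $(w(x),w(x))$ of their range. A supporting affine function at that point gives a quadratic $A_{x,j}\ge f_j$ for which $\sum_bW(b|x)A_{x,j}(b)$ equals the supremum.

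Now average over $(X_1,X_2)$. The first prediction cannot beat the Bayes action, so

$$EH(\mu_B)\le Ef_{X_2}(B)\le EA_{X_1,X_2}(B)\le EH(\mu_B)+1/k.$$

All eight values of $(X_1,X_2,B)$ have positive probability. Hence the parabola $\gamma_u=(A_{0,0}(u),A_{0,1}(u))$, which lies in $\mathcal S$, satisfies $\gamma_b(\mu_b)\to H(\mu_b)$ as $k\to\infty$.

Nonnegative quadratics that are bounded at $0$ and $1$ have bounded coefficients. A subsequence therefore converges to the required parabola. $\square$

### B. A Predictor for General Losses

By Example 2, the predictions themselves cannot always be interpolated. The next lemma shows that probability vectors always can. It is derived from the loss (3) in Appendix B.

**Lemma 5.** *Let $\theta>0$, and let $\pi^0,\pi^1$ be positive probability vectors of length $N$. There are polynomials $A_1,\ldots,A_N$ of degree at most two, positive on $\mathbb R$, such that*

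$$A_i(b)=(\pi_i^b)^{-\theta}\quad(b=0,1),\qquad\sum_iA_i(u)^{-1/\theta}\le1\quad(u\in\mathbb R).$$

For $\alpha,\beta>0$ define

$$c(\alpha,\beta)=\max_{\mathcal T}\,(G-\alpha I-\beta D),\qquad\theta=\alpha/\beta.$$

The following lemma, proved in Appendix C, solves one round of the problem for the BSC.

**Lemma 6.** *Let $\pi$ be a positive probability vector, let $f_1,\ldots,f_N\in[0,1]$, and let $c'>c(\alpha,\beta)$. There are $a\in(0,1)$ and positive probability vectors $\pi^0,\pi^1$ such that, for all $i$ and $x$,*

$$L_x(a)-L_x(f_i)+\beta\ln\sum_bW(b|x)\Big(\frac{\pi_i}{\pi_i^b}\Big)^\theta<c'.\tag{6}$$

*They can be chosen as a Borel function of the data, taking countably many values.*

Finding $(a,\pi^0,\pi^1)$ is a convex feasibility problem. Combining the two lemmas gives the predictor.

**Algorithm 3.1** (parameters $\alpha,\beta,\zeta>0$)

**Initialization:** Set $\pi_{1,i}=1/N$.

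**Prediction:** At time $t$, apply Lemma 6 to $\pi_t$ and the current advice, with $c'=c(\alpha,\beta)+\zeta2^{-t}$. Predict $a$.

**Update:** Apply Lemma 5 to $\pi^0,\pi^1$. After observing $u_t$, set $\pi_{t+1,i}$ proportional to $A_i(u_t)^{-1/\theta}$.

**Theorem 7.** *Let $R_{t,i}$ be the regret of Algorithm 3.1 against expert $i$ after $t$ rounds. For every sequence, every noise in $\mathcal N_\sigma$ and every $z>0$,*

$$ER_{n,i}\le nc(\alpha,\beta)+\alpha\ln N+\zeta,\tag{7}$$

$$\Pr\{\exists t:\ R_{t,i}>tc(\alpha,\beta)+\alpha\ln N+\zeta+\beta z\}\le e^{-z}.\tag{8}$$

*Proof.* The normalizing sum in the update is at most one, so $\pi_{t+1,i}^{-\theta}\le A_i(u_t)$. By (2),

$$E\big[\pi_{t+1,i}^{-\theta}\mid u^{t-1}\big]\le\sum_bW(b|x_t)(\pi_i^b)^{-\theta}.$$

Together with (6), this shows that

$$Z_t=\pi_{t+1,i}^{-\theta}\exp\Big\{\frac{R_{t,i}-tc(\alpha,\beta)-\zeta(1-2^{-t})}{\beta}\Big\}$$

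is a nonnegative supermartingale, with $Z_0=N^\theta$. The first factor of $Z_t$ is at least one. Jensen's inequality now gives (7), and the maximal inequality for nonnegative supermartingales gives (8). $\square$

### C. The Direct Parts of Theorems 2 and 3

Let $c(\alpha,\infty)$ be the maximum of $G-\alpha I$ over the points of $\mathcal T$ with $D=0$. Let $c(\infty,\beta)$ be the maximum of $G-\beta D$ over those with $I=0$. By compactness, these are the corresponding limits of $c(\alpha,\beta)$.

*Proof of (4).* Since $\Gamma$ is concave and nondecreasing,

$$\Gamma(R)=\inf_{\alpha>0}\,[c(\alpha,\infty)+\alpha R],\qquad R>0.\tag{9}$$

Let $\beta\to\infty$ and $\zeta\to0$ in (7), and take the infimum over $\alpha$. $\square$

*Upper bound in Theorem 2(ii).* Let $h$ be the binary entropy in nats and put $h_p=h\circ w$. When $D=0$ we have $I=h_p(EX)-Eh_p(\mu_U)$. Moreover,

$$h_p''(\mu)=-\frac1{\sigma^2+\mu(1-\mu)}.\tag{10}$$

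If $\alpha^*<\infty$, then $\alpha^*h_p-H$ is concave. Hence $G\le\alpha^*I$ whenever $D=0$, and (4) gives $V^\sigma(N,n)\le\alpha^*\ln N$ for every $n$. $\square$

*Proof that $\mathcal E^\sigma\ge E^*$.* Let $1/\beta>0$ be a subgradient of $E^*$ at $\varepsilon$. Every $(G,0,D)\in\mathcal T$ satisfies $D\ge E^*(\varepsilon)+(G-\varepsilon)/\beta$. Therefore $c(\infty,\beta)\le\varepsilon-\beta E^*(\varepsilon)$.

By (8) and a union bound over the experts, Algorithm 3.1 attains the exponent $(\varepsilon-c(\alpha,\beta))/\beta$ for every finite class. Let $\alpha\to\infty$. $\square$

## 4 Binary-Valued Noise: Matching Converses

In this section the channel is the BSC and is known to the predictor. Its outputs are denoted by $B_t$. The experts ignore the observations, and the random clean sequence is drawn before the noise. A lower bound on average therefore holds for some individual sequence.

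### A. Expected Regret

*Proof of (5).* Put $R=(\ln N)/n$ and $\eta=2\ln\ln N/\sqrt{\ln N}$. Since $V^p\ge0$, we may assume that $5\eta<1$. Then $\ln\ln N>2$.

**Step 1: removing rare advice.** Call $(U,X,B)$ *balanced* if $D=0$, $U$ is binary, and $\eta\le\Pr\{U=1\}\le1-\eta$. Define $c_\eta(\alpha)$ and $\Gamma_\eta$ like $c(\alpha,\infty)$ and $\Gamma$, using only balanced triples.

When $D=0$ we have $G-\alpha I=E\psi(\mu_U)-\psi(E\mu_U)$, where $\psi=\alpha h_p-H$. The concave envelope of a continuous function on an interval is attained by two-point laws. So $c(\alpha,\infty)$ is attained by a binary $U$.

If this $U$ is not balanced, say $\Pr\{U=1\}<\eta$, use extra randomness to enlarge $\{U=1\}$ to an event $\{U'=1\}$ of probability $\eta$. Revealing first $U'$ and then $U$ splits $E\psi(\mu_U)-\psi(E\mu_U)$ into two terms. The first is at most $c_\eta(\alpha)$. The second arises only on $\{U'=1\}$ and is at most $\eta\,c(\alpha,\infty)$.

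In either case $c_\eta(\alpha)\ge(1-\eta)c(\alpha,\infty)$. By (9), its analogue for $\Gamma_\eta$, and concavity,

$$\bar G:=\Gamma_\eta\big((1-3\eta)R\big)\ge(1-\eta)(1-3\eta)\Gamma(R).\tag{11}$$

Take a finite mixture of balanced triples attaining $\bar G$, indexed by a random variable $Q$. Write $m_Q=\Pr\{U=1|Q\}$ and $\mu_{Q,U}=E[X|Q,U]$. We have $I(U;B|Q)\le(1-3\eta)R$.

**Step 2: a random class.** Independently for each $t$, draw $Q_t$ and then $N$ conditionally independent labels $U_{t,i}\sim\text{Bernoulli}(m_{Q_t})$. Expert $i$ plays a Bayes action for $\mu_{Q_t,U_{t,i}}$. The predictor is shown this entire array. Draw a hidden index $J$ uniformly, and then draw independent bits $X_t\sim\text{Bernoulli}(\mu_{Q_t,U_{t,J}})$.

Let $\pi_t$ be the posterior of $J$ given the array and $B^{t-1}$. It is independent of the variables $Q_t,U_{t,1},\ldots,U_{t,N}$. Put $\hat m_t=\sum_i\pi_{t,i}U_{t,i}$ and

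$$\omega_q(m)=H\big((1-m)\mu_{q,0}+m\mu_{q,1}\big)-(1-m)H(\mu_{q,0})-mH(\mu_{q,1}).$$

The expected regret of any predictor against expert $J$ in round $t$ is at least $E\omega_{Q_t}(\hat m_t)$.

The function $\omega_q$ is concave and vanishes at $0$ and $1$. Hence $\omega_q(m)\ge\omega_q(m_q)(1-|m-m_q|/\eta)$. Given $\pi_t$ and $Q_t$, the variable $\hat m_t$ has mean $m_{Q_t}$ and variance at most $\|\pi_t\|_2^2/4$. Therefore

$$E\omega_{Q_t}(\hat m_t)\ge\bar G\Big(1-\frac{1}{2\eta}\sqrt{E\|\pi_t\|_2^2}\Big).\tag{12}$$

**Step 3: the posterior stays spread.** Let

$$\rho_t=\frac{P(B_t|Q_t,U_{t,J})}{P(B_t|Q_t)}\le\frac1\eta,\qquad\Lambda_t=\prod_{k<t}\rho_k .$$

By Bayes' rule, $\pi_{t,J}=\Lambda_tM_t/N$, where $M_t=\prod_{k<t}P(B_k|Q_k)\big/P(B^{t-1}|\text{array})$ has mean one. Thus

$$E\|\pi_t\|_2^2=E\pi_{t,J}\le\Pr\{\Lambda_t>N^{1-\eta}\}+N^{-\eta}.$$

Set $\tau=\eta/(2+2\ln(1/\eta))$, so that $(1+\tau)\eta^{-\tau}\le e^{\eta/2}\le1+\eta$. For $0\le\rho\le1/\eta$, a comparison of second derivatives gives

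$$\rho^{1+\tau}-1-(1+\tau)(\rho-1)\le\tau(1+\eta)(\rho\ln\rho-\rho+1).$$

Average this under the law that makes $U$ and $B$ independent given $Q$. The result is

$$E\rho_t^\tau\le1+\tau(1+\eta)I(U;B|Q)\le e^{\tau(1-2\eta)R}.$$

The $\rho_t$ are independent, so Markov's inequality gives $\Pr\{\Lambda_t>N^{1-\eta}\}\le N^{-\tau\eta}$ for $t\le n$.

Finally, $\tau\ge\eta/(2\ln\ln N)$, and so $N^{-\tau\eta/2}\le1/\ln N\le\eta^2$. It follows that $E\|\pi_t\|_2^2\le2\eta^4$, and (12) is at least $(1-\eta)\bar G$. Summing over $t$ and using (11) proves (5). $\square$

*Lower bound in Theorem 2(ii).* There is nothing to prove if $\alpha^*=0$, so let $0<\alpha<\alpha^*$. By (10), $H-\alpha h_p$ is concave on some interval. Choose distinct $\mu_1,\ldots,\mu_N$ in it, and let the experts play the corresponding Bayes actions. Let $J$ be uniform, and let the $X_t$ be i.i.d. Bernoulli$(\mu_J)$ given $J$. With $\hat\mu_t=E[\mu_J|B^{t-1}]$, the regret is at least

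$$\sum_tE[H(\hat\mu_t)-H(\mu_J)]\ge\alpha\sum_tE[h_p(\hat\mu_t)-h_p(\mu_J)]=\alpha I(J;B^n).$$

The right side tends to $\alpha\ln N$. This completes the proof of Theorem 2. $\square$

### B. Large Deviations

We know that $E^*\le\mathcal E^\sigma\le\mathcal E^p$. It remains to prove that $\mathcal E^p\le E^*$.

Fix $\eta>0$. Since $E^*$ is continuous at $\varepsilon$, there is a finite mixture $(Q,U,X,B)$, with $U$ independent of $B$ given $Q$, whose averaged parameters satisfy $G>\varepsilon$ and $D<E^*(\varepsilon)+\eta$.

Perturb the law of $(Q,U)$ to have rational probabilities, keeping the law of $(X,B)$ given $(Q,U)$ fixed. A small perturbation preserves both inequalities and the conditional independence. Let $K$ be a common denominator for the law of $Q$, and $N$ one for the laws of $U$ given $Q$.

Choose a list $q_1,\ldots,q_K$ whose empirical law is that of $Q$. For each $q$, choose a map $U_q$ on $\mathbb Z_N$ whose values have the law of $U$ given $Q=q$. Let the rounds cycle through all pairs $(k,m)\in\{1,\ldots,K\}\times\mathbb Z_N$. In a round $t$ of type $(k,m)$, expert $j\in\mathbb Z_N$ has the label $(q_k,U_{q_k}(j+m))$. It plays a Bayes action for the conditional mean $\mu_{t,j}$ of $X$ given this label.

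Define an auxiliary law $\widetilde{\Pr}$ as follows. The index $J$ is uniform. Given $J$, the pairs $(X_t,B_t)$ are independent, each with the law of $(X,B)$ given the label of expert $J$. Under this law, $B^n$ is independent of $J$.

Let $\Pr$ give $(J,X^n)$ the same law and pass $X^n$ through the BSC. Over one period, the labels of every expert have exactly the law of $(Q,U)$. Hence, in $\widetilde{\Pr}$-probability,

$$\frac1n\ln\frac{d\widetilde{\Pr}}{d\Pr}\to D,\qquad\frac1n\,(\text{loss of expert }J)\to EH(\mu_{Q,U}).\tag{13}$$

Let $a_t(B^{t-1})$ be any predictor. The averages $\bar\mu_t=N^{-1}\sum_j\mu_{t,j}=E[X|Q=q_k]$ take finitely many values. Truncating $L_0$ and $L_1$ at a large enough level gives a bounded loss $L'\le L$ whose Bayes envelope equals $H$ at these values.

For every $B^n$, the average over $j$ of $\sum_tL'_{\mu_{t,j}}(a_t)$ is at least $\sum_tH(\bar\mu_t)$. Since $J$ is uniform and independent of $B^n$,

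$$\widetilde{\Pr}\Big\{\sum_tL'_{\mu_{t,J}}(a_t)\ge\sum_tH(\bar\mu_t)\Big\}\ge\frac1N.$$

The sum $\sum_t[L'_{X_t}(a_t)-L'_{\mu_{t,J}}(a_t)]$ is a martingale with bounded increments, so it is $o(n)$ in probability.

Combining these facts with (13), there is an event of $\widetilde{\Pr}$-probability at least $1/N-o(1)$ on which the regret exceeds $n\varepsilon$ and $d\widetilde{\Pr}/d\Pr\le e^{n(D+\eta)}$. Its probability under $\Pr$ is at least $(1/N-o(1))e^{-n(D+\eta)}$. Hence $\mathcal E^p(\varepsilon)\le E^*(\varepsilon)+2\eta$, and Theorem 3 follows. $\square$

## 5 Particular Loss Functions

Put $v=2\sigma^2+\frac12=\frac1{2(1-2p)^2}$, and let $q_U=\Pr\{B=1|U\}$. Pinsker's inequality and convexity of relative entropy give $\operatorname{Var}q_U\le I/2$ and $E(q_U-w(\mu_U))^2\le D/2$. Hence every $(U,X,B)$ satisfies

$$\sqrt{\operatorname{Var}\mu_U}\le\sqrt v\,\big(\sqrt I+\sqrt D\big).\tag{14}$$

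**Corollary 8.** *Let $N\to\infty$ and $n/\ln N\to\infty$, with $\sigma>0$ fixed. Then $V^\sigma(N,n)$ and $V^p(N,n)$ are both asymptotic to*

- *$v\ln N$ for the square loss;*
- *$\sqrt{vn\ln N}$ for the absolute loss;*
- *$\kappa\,\sigma\sqrt{2n\ln N}$ for the logarithmic loss, where $\kappa=\max_{z>0}z^{-1}\ln(1+z^2)=0.8047\ldots$*

*Proof.* By Theorem 2, we need only the behavior of $\Gamma(R)$ as $R\to0$. For the square loss, $G=\operatorname{Var}\mu_U$. For the absolute loss, $H$ is 1-Lipschitz, so $G\le\sqrt{\operatorname{Var}\mu_U}$. By (14), $\Gamma(R)\le vR$ and $\Gamma(R)\le\sqrt{vR}$ respectively.

The equiprobable values $\mu_U=\frac12\pm\delta$ have $I\sim\delta^2/v$, and they attain both bounds asymptotically. The logarithmic loss is treated in Appendix D. $\square$

The last item answers the question left open in [17]. Universal prediction under the logarithmic loss is possible in both noise models. However, noise of any positive variance raises the regret from $\ln N$ to order $\sqrt{n\ln N}$.

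The variance bound alone also gives almost sure guarantees.

**Corollary 9.** *For each finite class there is a predictor, not depending on the horizon, with the following property for every sequence and every noise in $\mathcal N_\sigma$.*

*(i) For the square loss and any $\delta\in(0,1)$, with probability at least $1-\delta$ the regret never exceeds $(4\sigma^2+1)\ln(N^2/\delta)+1$. In particular, it is almost surely bounded above.*

*(ii) For a bounded loss or the logarithmic loss, the regret is almost surely at most $O(\sqrt{n\ln\ln n})$.*

*Proof.* For the square loss, (14) gives $G\le2v(I+D)$, so $c(2v,2v)=0$. Apply (8) with $\zeta=1$ and $z=\ln(N/\delta)$, and take a union bound.

In case (ii), $G\le K\sqrt{\operatorname{Var}\mu_U}$ for a constant $K$. For a bounded loss this holds because $H$ is Lipschitz, and for the logarithmic loss it follows from (D.1). By (14), $c(\alpha,\beta)\le K^2v(1/\alpha+1/\beta)/4$.

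Restart Algorithm 3.1 on blocks of length $2^k$, $k\ge2$, with $\alpha=2^{k/2}$, $\beta=(2^k/\ln k)^{1/2}$ and $\zeta=1$. By (8) with $z=2\ln k$, the regret within block $k$ stays below $O(\sqrt{2^k\ln k})$ except with probability $N/k^2$. By the Borel–Cantelli lemma, only finitely many blocks are exceptional, and the predictor's loss on them is finite. Summing over the blocks proves (ii). $\square$

## 6 Conclusion

Given a bound on the variance, not knowing the law of a zero-mean noise costs nothing in the class-independent large deviations exponent, and nothing to first order in the minimax regret against many experts. For smooth, strictly curved Bayes envelopes, it costs nothing at any horizon against any clean benchmark exactly when $(-H'')^{-1/3}$ is concave.

Three questions remain. Our predictors use the bound $\sigma$, whereas the main predictors for real-valued noise in [17] do not, and the price of adapting to it is not determined here. When $N$ is fixed and the regret is unbounded, we do not know whether $V^\sigma(N,n)/V^p(N,n)$ tends to one. Finally, we have not found the best constant in Corollary 9(ii).

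## Appendix A

*Proof of Lemma 4.* Fix $0<\mu_0<\mu_1<1$. Let $T_0,T_1$ be the tangents of $H$ at these points, and let $C$ be the affine function that agrees with $H$ at both. Define

$$\gamma_u=(1-u)^2T_0+2u(1-u)C+u^2T_1.\tag{A.1}$$

The coefficient of $u^2$ is the affine function $d=T_0+T_1-2C$. It is positive on $[\mu_0,\mu_1]$ by strict concavity. Wherever $d>0$,

$$K:=\min_u\gamma_u=T_0-\frac{(T_0-C)^2}{d}=T_1-\frac{(T_1-C)^2}{d}.$$

Hence $\Phi=K-H$ vanishes, together with its derivative, at $\mu_0$ and $\mu_1$.

For affine $e$ and $d$ we have $(e^2/d)''=2(e'd-ed')^2/d^3$, and $e'd-ed'$ is constant. For $e=T_0-C$ this constant equals $e'd(\mu_0)\neq0$. Thus $K''=-\ell^{-3}$, where the affine function $\ell$ is a positive multiple of $d$. So $\Phi''=g^{-3}-\ell^{-3}$ has the sign of $\ell-g$. By Rolle's theorem, $\ell=g$ at two points $\nu_0<\nu_1$ of $(\mu_0,\mu_1)$.

(i) If $g$ is concave, then $\ell\le g$ on $[\nu_0,\nu_1]$ and $\ell\ge g$ elsewhere. In particular, $d>0$ on all of $(0,1)$. The function $\Phi$ is convex on $(0,\nu_0]$ and on $[\nu_1,1)$, and it has a double zero in each, so it is nonnegative on both. It is concave between them, so it is nonnegative there too. Hence (A.1) is a parabola in $\mathcal S$.

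By taking limits, the same holds when $\mu_0$ or $\mu_1$ is an endpoint at which $H$ has a finite one-sided derivative. If $\mu_0=\mu_1$, use the constant curve.

Given $s_b\in\mathcal S$, lower it until it touches $H$. The point of contact $\mu_b$ is unique and depends continuously on $s_b$. We have $s_b\ge T_b$, where $T_b$ is the tangent at $\mu_b$, one-sided at an endpoint. Adding $(1-u)^2(s_0-T_0)+u^2(s_1-T_1)$ to (A.1) gives the required parabola.

(ii) Let $\gamma$ be a parabola in $\mathcal S$ with $\gamma_b(\mu_b)=H(\mu_b)$. Then $\gamma_b=T_b$. The function $u\mapsto\gamma_u(\mu_b)$ is minimized at $u=b$, which forces the middle coefficient of $\gamma$ to agree with $H$ at $\mu_b$. So $\gamma$ is the curve (A.1), and $\Phi\ge0$.

It follows that $\Phi''(\mu_b)\ge0$, that is, $\ell\ge g$ at $\mu_0$ and $\mu_1$. Since $\ell(\nu_0)=g(\nu_0)$, the function $g$ is at least its chord over $[\mu_0,\mu_1]$ at some interior point.

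This holds for every subinterval of the given neighborhood. A continuous function that is not concave lies strictly below its chord throughout the interior of some subinterval. Therefore $g$ is locally concave, and hence concave. $\square$

## Appendix B

*Proof of Lemma 5.* Let $M(a,b)=(a^{-1/\theta}+b^{-1/\theta})^{-\theta}$, with $M=0$ when $ab=0$. This function is concave and homogeneous of degree one on $[0,\infty)^2$, so it is superadditive.

We use induction on $N$, starting from $A_1\equiv1$. Merge the last two coordinates, and let $A$ be the polynomial that the induction hypothesis assigns to the merged coordinate. It suffices to find polynomials $A_{N-1},A_N$ with the prescribed values at $0$ and $1$ and with $M(A_{N-1},A_N)\ge A$.

Let $q_b=\pi_N^b/(\pi_{N-1}^b+\pi_N^b)$. Apply Lemma 4(i) to the loss (3) and the actions $q_0,q_1$. This gives positive polynomials $Q_{N-1},Q_N$ of degree at most two with

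$$Q_{N-1}(b)=(1-q_b)^{-\theta},\qquad Q_N(b)=q_b^{-\theta},\qquad M(Q_{N-1},Q_N)\ge1 .$$

Regard them as quadratic forms in $(z_0,z_1)=(1-u,u)$. By homogeneity and continuity,

$$M\big(Q_{N-1}(z_0,z_1),Q_N(z_0,z_1)\big)\ge(z_0+z_1)^2\qquad\text{on }\mathbb R^2.$$

Put $a_b=\sqrt{A(b)}$. Since $A$ is nonnegative, there is $\rho\in[-1,1]$ such that

$$A(u)=\sum_\pm\frac{1\pm\rho}2\big(a_0(1-u)\pm a_1u\big)^2 .$$

For $i\in\{N-1,N\}$ define

$$A_i(u)=\sum_\pm\frac{1\pm\rho}2\,Q_i\big(a_0(1-u),\pm a_1u\big).$$

Then $A_i(b)=A(b)Q_i(b)=(\pi_i^b)^{-\theta}$. Superadditivity gives $M(A_{N-1},A_N)\ge A>0$, which also shows that both polynomials are positive. $\square$

## Appendix C

*Proof of Lemma 6.* Only pairs $(i,x)$ with $L_x(f_i)<\infty$ matter, and we may assume there is one. Let $P$ range over the laws of $(U,X,B)$ for which $(U,X)$ is supported on such pairs. Set

$$\Psi(P;a,\pi^0,\pi^1)=E\Big[L_X(a)-L_X(f_U)+\alpha\ln\frac{\pi_U}{\pi_U^B}\Big]-\beta D.$$

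This is continuous and concave in $P$, which ranges over a compact simplex. It is continuous and convex in $(a,\pi^0,\pi^1)$, which range over a convex set. Under these conditions the minimax theorem [15] gives $\inf\max_P\Psi=\max_P\inf\Psi$.

Fix $P$. We have $\inf_aEL_X(a)=H(EX)$ and $EL_X(f_U)\ge EH(\mu_U)$. Letting $\pi^b$ approach the law of $U$ given $B=b$ makes $E\ln(\pi_U/\pi_U^B)$ approach $-I-\mathrm{KL}(P_U\|\pi)\le-I$. Hence

$$\inf\Psi\le G-\alpha I-\beta D\le c(\alpha,\beta).$$

Some $(a,\pi^0,\pi^1)$ therefore has $\max_P\Psi<c'$. Now restrict $P$ to a fixed pair $(U,X)=(i,x)$ and maximize over the law of $B$. By the Gibbs variational formula, the maximum is the left side of (6).

The inequalities (6) are strict, so they have a rational solution. Taking the first one in a fixed enumeration gives the required Borel choice. $\square$

## Appendix D

*The logarithmic loss.* We show that $\Gamma(R)\sim\kappa\sigma\sqrt{2R}$ as $R\to0$. For a nonnegative random variable $f$, put $\operatorname{Ent}f=Ef\ln f-Ef\ln Ef$. This functional is convex and homogeneous, hence subadditive. Jensen's inequality gives

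$$\operatorname{Ent}f\le Ef\,\ln\Big(1+\frac{\operatorname{Var}f}{(Ef)^2}\Big)\le\min\Big\{\kappa\sqrt{\operatorname{Var}f},\ \frac{\operatorname{Var}f}{Ef}\Big\}.\tag{D.1}$$

For the logarithmic loss, $G=\operatorname{Ent}\mu_U+\operatorname{Ent}(1-\mu_U)$.

Let $D=0$, and assume by symmetry that $m=E\mu_U\le1/2$. By (D.1) and (14), $\operatorname{Ent}(1-\mu_U)\le2vI$. Fix $\eta\in(0,1)$. If $m\ge\eta/2$, then likewise $\operatorname{Ent}\mu_U\le2vI/\eta$.

If $m<\eta/2$, write $\mu_U=f+e$ with $f=\min(\mu_U,\eta)$. The information $I$ is the expected Bregman divergence of $-h_p$ between $\mu_U$ and $m$, and replacing $\mu_U$ by $f$ can only decrease this divergence. By (10),

$$\operatorname{Var}f\le E(f-m)^2\le2(\sigma^2+\eta)I.$$

Also $Ee\le\Pr\{\mu_U>\eta\}\le4vI/\eta^2$ by Chebyshev's inequality. Since $e\le1$, we have $\operatorname{Ent}e\le Ee\ln(1/Ee)\le2(Ee)^{3/4}$.

In both cases, for a constant $C$ depending only on $\eta$ and $\sigma$,

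$$G\le\kappa\sqrt{2(\sigma^2+\eta)I}+C\,(I+I^{3/4}).$$

The right side is concave and increasing in $I$, so it also bounds $\Gamma(I)$. Letting $R\to0$ and then $\eta\to0$ gives $\limsup\Gamma(R)/\sqrt{2R}\le\kappa\sigma$.

For the reverse inequality, let $z$ attain $\kappa$. Let $\mu_U=\delta$ with probability $1/(1+z^2)$, and $\mu_U=0$ otherwise. Then $G\ge\operatorname{Ent}\mu_U=\kappa\sqrt{\operatorname{Var}\mu_U}$. By (10), $I\sim\operatorname{Var}\mu_U/(2\sigma^2)$ as $\delta\to0$. Choosing $\delta$ so that $I=R$ completes the proof. $\square$
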